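# Cutset Closures of Discretized Formulations for Piecewise Linear Integer Multicommodity Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gendron and Gouveia proved that discretization strengthens the cutset inequalities of the piecewise linear integer multicommodity network flow problem, but does not strengthen flow disaggregation. We improve their hierarchy of bounds. Our relaxation combines discretized commodity flows with all the facets of the convex hull of the total-flow cutset equation, for every cut of the network. It dominates their rounding-based relaxations. If $P\ge3$ is the largest arc capacity, it can also exceed their strongest bound by a factor of exactly $P$, and no larger factor is possible. We show that the new bound is computable in polynomial time for each fixed $P$, whereas their strongest bound is NP-hard to compute for $P=3$. When $P$ is part of the input, the new bound is strongly NP-hard to compute. Under the Exponential Time Hypothesis, the exponent of the running time cannot be sublinear in $P$.

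**Keywords.** Multicommodity network flow problem, piecewise linear cost, discretization, disaggregation, cutset inequalities, separation.

## 1 Introduction

An instance of the piecewise linear integer multicommodity network flow problem (PMFI) consists of a directed network $G=(N,A)$, possibly with parallel arcs, and a set $K$ of commodities with integer supply vectors $d^k$. The total flow on arc $a$ must be 0 or a *point* of $Q_a=\{1,\dots,u_a\}$. Its cost $g_a$ is non-decreasing, with $g_a(0)=0$. The set $Q_a$ is partitioned into intervals $Q_a^s$, the *segments*, on each of which $g_a$ is affine with nonnegative slope and intercept. We write $P=\max_a u_a$.

Discretization [10] introduces a binary variable $y_a^q$ for each possible total flow $q$, and disaggregation [4] splits the commodity flows accordingly. Let $F_i$ and $B_i$ be the sets of arcs leaving and entering node $i$, and let $M_a^k$ be an integer upper bound on the flow of commodity $k$ on arc $a$. Our examples use the default $M_a^k=\min\{u_a,\frac12\sum_i|d_i^k|\}$. The linear programming (LP) relaxation of the extended point-based model of Gendron and Gouveia [7], denoted $\overline{EP}$, is

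$$\min \sum_{a\in A}\sum_{q\in Q_a} g_a(q)\,y_a^q \tag{1}$$

$$\sum_{a\in F_i}\sum_{q\in Q_a}x_a^{kq}-\sum_{a\in B_i}\sum_{q\in Q_a}x_a^{kq}=d_i^k,\quad i\in N,\ k\in K, \tag{2}$$

$$\sum_{k\in K}x_a^{kq}=q\,y_a^q,\quad a\in A,\ q\in Q_a, \tag{3}$$

$$0\le x_a^{kq}\le M_a^k y_a^q,\quad a\in A,\ k\in K,\ q\in Q_a, \tag{4}$$

$$\sum_{q=0}^{u_a}y_a^q=1,\quad y_a\ge0,\quad a\in A. \tag{5}$$

Summing (3) and (4) over each segment, with one flow variable $x_a^{ks}$ per segment, gives the segment-based relaxation $\overline{ES}$.

The main results of [7] are that $\overline{EP}$ and $\overline{ES}$ have the same value, and that point-based cutset inequalities dominate segment-based ones. The strongest models of [7] therefore use point-based cutset inequalities with segment-based flows. One of them, $\overline{EP+}$, uses the convex hull of all integer total flows. The other, $\widehat{EP+}$, uses a family of rounding inequalities, which is restricted to single-node cuts in the computations.

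The closest subsequent work that we know is that of Angulo and Van Vyve [1]. They convexify the discretized constraint of each single node in fixed-charge transportation, and prove that the result is exact on trees. Uchoa [18] discusses particular families of discretized inequalities for larger cuts, and Dash, Günlük and Hildebrand [5] compare the split closures of different binarizations. Searching over all cuts for a violated rounding inequality with a given divisor is a congruency-constrained cut problem. Such problems are polynomial for modulus 2 [15] and for fixed prime powers [13]. We know of no earlier separation algorithm that covers all facets for all cuts.

In this paper we introduce a relaxation $\widetilde{FP+}$ that contains all these facets and retains the point-based flows. We prove the following.

1. $\widetilde{FP+}$ dominates $\widehat{EP+}$, and a variant $\overline{FP+}$ dominates every bound in [7]. For every $P\ge3$, both can exceed $\overline{EP+}$ by a factor of $P$, which is the largest possible. Thus point-based disaggregation does improve the bound once cutset inequalities are present. Each of the four comparisons in [7, Proposition 9] also has worst-case ratio exactly $P$.
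2. The value of $\widetilde{FP+}$ can be computed in time $f(P)\,n^{O(P^2)}$, where $n$ is the input length and $f$ is a computable function.
3. This value is strongly NP-hard to compute when $P$ is unrestricted. It cannot be computed in time $f(P)\,n^{o(P)}$ unless the Exponential Time Hypothesis (ETH) fails.

Section 2 defines and compares the relaxations. Section 3 analyzes a single cut, and Section 4 uses this analysis to separate over all cuts. Section 5 proves the hardness results, and Section 6 concludes. We write $v(M)$ for the optimal value of a model $M$. Capacities are encoded in unary, as in the point-based model itself.

## 2 Reformulations by Cutset Closure

We first define the models (Section 2.1) and then determine how far apart their values can be (Section 2.2).

### 2.1 Combining Cutset Polytopes and Flow Disaggregation

A *cut* is a nonempty proper subset $U$ of $N$. Let $F_U$ and $B_U$ be the sets of arcs leaving and entering $U$, and let $\delta(U)=F_U\cup B_U$. Put $\varepsilon_a=1$ on $F_U$ and $\varepsilon_a=-1$ on $B_U$. With $D_U=\sum_{i\in U}\sum_k d_i^k$, constraints (2)–(3) imply the cutset equation

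$$\sum_{a\in\delta(U)}\sum_{q\in Q_a}\varepsilon_a q\,y_a^q=D_U. \tag{6}$$

Let $CUT(U)$ be the set of 0-1 solutions of (5) and (6). The rounding inequalities of [7] are

$$\sum_{a\in\delta(U)}\sum_{q\in Q_a}\left\lfloor\frac{\varepsilon_a q}{p}\right\rfloor y_a^q\le\left\lfloor\frac{D_U}{p}\right\rfloor,\quad p=1,\dots,P. \tag{7}$$

Their second family is (7) for $N\setminus U$. Let $\widehat C$ be the polytope defined by (5) and by (7) for all cuts, and put

$$\widetilde C=\bigcap_U conv(CUT(U)),\qquad \overline C=conv\Big(\bigcap_U CUT(U)\Big).$$

We call $\widetilde C$ the *cutset closure*. Clearly $\overline C\subseteq\widetilde C\subseteq\widehat C$. Requiring $y$ to lie in one of these polytopes gives six models.

| Flow variables | $y\in\widehat C$ | $y\in\widetilde C$ | $y\in\overline C$ |
|---|---|---|---|
| by segment, as in $\overline{ES}$ | $\widehat{EP+}$ | $\widetilde{EP+}$ | $\overline{EP+}$ |
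| by point, as in $\overline{EP}$ | $\widehat{FP+}$ | $\widetilde{FP+}$ | $\overline{FP+}$ |

The models $\widehat{EP+}$ and $\overline{EP+}$ are those of [7]. The letter F stands for "fully" point-based.

Two further models of [7] constrain only the segment variables $y_a^s=\sum_{q\in Q_a^s}y_a^q$. In (6), replace each coefficient by its maximum over the segment, and replace equality by $\ge$. Model $\widehat{ES+}$ adds to $\overline{ES}$ the roundings of these inequalities. Model $\overline{ES+}$ requires the segment variables to lie in the convex hull of their 0-1 solutions. Proposition 9 of [7] states that

$$v(\overline{EP+})\ge v(\overline{ES+})\ge v(\widehat{ES+}),\qquad v(\overline{EP+})\ge v(\widehat{EP+})\ge v(\widehat{ES+}). \tag{8}$$

**Proposition 1** *The six models in the table are relaxations of the PMFI, and their values do not decrease from left to right or from top to bottom. Moreover, $\widetilde{FP+}$ implies every linear inequality in $(x,y)$ that is valid for the set defined by (3)–(5), binary $y$, and equation (6) for one cut.*

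**Proof:** The first statement follows from the inclusions above and from summing (3)–(4) over segments. For the second, let $(x,y)$ be feasible for $\widetilde{FP+}$ and write $y$ as a convex combination of points of $CUT(U)$. Whenever one of these points selects $q\ge1$ on arc $a$, give it the flows $x_a^{kq}/y_a^q$. The resulting points satisfy (3)–(6), and the same combination of them equals $(x,y)$. ■

In particular, $\widetilde{FP+}$ implies all flow cover inequalities [16] on the total flows across any cut, together with all their liftings.

### 2.2 Worst-Case Ratios

**Proposition 2** $v(\overline{FP+})\le P\,v(\overline{ES})$.

**Proof:** Since $v(\overline{ES})=v(\overline{EP})$ by [7, Proposition 8], we start from a feasible solution $(x,y)$ of $\overline{EP}$. Let $x_a$ be its total flow on arc $a$. Let $\hat y_a$ be the probability vector supported on $\{\lfloor x_a\rfloor,\lceil x_a\rceil\}$ with mean $x_a$. By integrality of flow polytopes, $\hat y\in\overline C$.

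The vector $(\sum_q x_a^{kq})_{k\in K}$ lies in the integral polytope

$$\Big\{z: 0\le z^k\le M_a^k,\ \ \lfloor x_a\rfloor\le\sum_k z^k\le\lceil x_a\rceil\Big\}.$$

Decompose it into integer points and group these by their sums. The groups have weights $\hat y_a^q$, so they provide flows that satisfy (2)–(4) with $\hat y$.

Finally, for every $j\ge1$,

$$\sum_{q\ge j}\hat y_a^q\le(x_a-j+1)^+\le\sum_q(q-j+1)^+y_a^q\le P\sum_{q\ge j}y_a^q .$$

Multiplying by $g_a(j)-g_a(j-1)\ge0$ and summing over $j$ and $a$ gives the result. ■

Hence no two of the bounds above differ by a factor larger than $P$. This factor is attained.

**Proposition 3** *For every $P\ge3$, there are instances with largest capacity $P$ and optimal value 1 such that, respectively:*

*a) $v(\widetilde{FP+})=1$ and $v(\overline{EP+})=1/P$;*

*b) $v(\widetilde{EP+})=v(\overline{ES+})=1$ and $v(\widehat{FP+})=1/P$;*

*c) $v(\widehat{EP+})=1$ and $v(\overline{ES+})=1/P$.*

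*In particular, each inequality in (8) has worst-case ratio exactly $P$.*

**Proof:** In each instance, every arc has one segment. One arc $a=(1,2)$ has capacity $P$ and fixed cost 1, and all other costs are zero. Every arc goes from a source to a sink, so a commodity can use only the arcs from its origin to its destination. By Proposition 2, it suffices to bound the smaller value above by $1/P$ and the larger values below by 1.

a) Add an arc $b=(1,2)$ of capacity $P-1$, and a commodity with demand $P$ from 1 to 2. For $j=1,\dots,P-1$, add the triple of arcs $(1,w_j),(z_j,w_j),(z_j,2)$. Each of these arcs has capacity 3 and its own commodity, with demand 2 from its tail to its head.

Consider $P$ integer total flows, all sending $P-1$ units on $b$:

- Flow 0 sends $P$ units on $a$ and $(1,3,1)$ on every triple.
- Flow $j\ge1$ sends nothing on $a$, $(3,1,3)$ on triple $j$, and $(2,2,2)$ on the other triples.

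All satisfy the aggregated node balances, so the average $y$ of their incidence vectors lies in $\overline C$. Every arc of a triple has segment variable 1 and mean flow 2. Arc $a$ has segment variable $1/P$ and mean flow 1. Thus $y$ extends to a solution of $\overline{EP+}$ of cost $1/P$.

In $\widetilde{FP+}$, an arc $e$ of a triple carries only its own commodity, whose bound $M_e^k$ is 2. By (3)–(4), $y_e^3=0$, and hence $y_e^2=1$. Every point in a decomposition of $y$ over $CUT(\{1\})$ therefore sends $P$ units on $a$ and $b$ together, and so uses $a$.

b) Add $P$ arcs $(1,2)$ of capacity 1, and one commodity with demand $P+1$. Every 0-1 solution of the cutset constraints, point-based or segment-based, uses $a$. Given (6), inequality (7) is equivalent to

$$\sum_{a\in\delta(U)}\sum_{q\in Q_a}(\varepsilon_a q\bmod p)\,y_a^q\ \ge\ D_U\bmod p. \tag{9}$$

Fill the unit arcs and set $y_a^P=1/P$. For $p\ge2$, the unit arcs contribute at least $P$ to the left side of (9). This solution is therefore feasible for $\widehat{FP+}$.

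c) Add an arc $b=(1,2)$ of capacity $P$, and a commodity with demand $P+1$ from 1 to 2. Add arcs $(1,w),(z,w),(z,2)$ with capacities $2,P,2$, and with their own commodities of demands $1,P,1$.

In this order of the arcs, both $(1,P,1,P,1)$ and $(0,P,2,P-1,2)$ satisfy the aggregated balances. Averaging their segment vectors with weights $1/P$ and $1-1/P$ gives value $1/P$ on $a$ and value 1 elsewhere. With the unique routing that sends one unit on $a$, this is feasible for $\overline{ES+}$.

In $\widehat{EP+}$ we have $y_{(z,w)}^P=1$. Inequality (7) for $U=\{z,2\}$ and $p=P$ then reads $\sum_{q\ge1}(y_a^q+y_b^q)\ge2$, so the cost is 1. ■

When $|K|=1$, $v(\overline{EP+})$ is the optimal value of the PMFI. It is NP-hard to compute for $P=3$, by the usual reduction from exact cover by 3-sets: a source feeds each set through an arc of capacity 3 and fixed cost 1, and each element demands one unit. The next two sections show that $\widetilde{FP+}$ is tractable for fixed $P$.

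## 3 Structure of the Cutset Polytopes

Fix a vector $y$ that satisfies (5), and (6) for all cuts. We regard $y_a$ as the law of a random variable $X_a\in\{0,\dots,u_a\}$. For an integer $m\ge0$, call a cut $U$ *$m$-mixable* if the variables $X_a$, $a\in\delta(U)$, have a coupling in which

$$\sum_{a\in\delta(U)}\varepsilon_aX_a\equiv D_U\pmod m$$

almost surely. Congruence modulo 0 means equality. Thus $y\in conv(CUT(U))$ if and only if $U$ is 0-mixable, which is joint mixability in the sense of [19].

Given $m$, let $\bar q_a\in\{0,\dots,u_a\}$ represent a most likely residue of $X_a$ modulo $m$. Put

$$\rho_a=\Pr[X_a\not\equiv\bar q_a \pmod m],\qquad \rho(U)=\sum_{a\in\delta(U)}\rho_a .$$

Section 3.1 shows that every violated cut has small weight $\rho(U)$ for a suitable modulus. Section 3.2 shows that the violation is then detected by an inequality that treats all but a few arcs alike.

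### 3.1 Reduction to Cuts of Small Weight

**Proposition 4** *If $U$ is not 0-mixable, there is $m\in\{0,2,3,\dots,P\}$ for which $U$ is not $m$-mixable and $\rho(U)\le12P^2$.*

**Proof:** Let $m$ be the least integer in $\{2,\dots,P\}$ for which $U$ is not $m$-mixable, and let $m=0$ if there is none. We assume $\rho(U)>12P^2$ and construct a coupling modulo $m$, which is a contradiction. Write $Z_a=\varepsilon_aX_a$.

1) *Splitting the laws.* From the law of $Z_a$, repeatedly remove equal masses from two values that are incongruent modulo $m$, exhausting one of them each time. The remainder lies in one residue class, so the removed mass is at least $\rho_a$. The two values of each pair differ by an integer in $\{1,\dots,P\}$. Hence a single difference $\sigma\not\equiv0\pmod m$ accounts for a mass greater than $12P$ over the whole cut.

Keeping only the pairs with difference $\sigma$, we write each law as a mixture of *states*. A *single* state is a point mass at some $z$. A *double* state is the uniform law on some $\{z,z+\sigma\}$. In both cases we call $z$ the *base*. The double states have total weight greater than $12P$.

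Let $\gamma=\gcd(m,\sigma)$, so that $\gamma=\sigma$ if $m=0$ and $\gamma<m$ otherwise. By the choice of $m$, the cut is $\gamma$-mixable. A *selection* assigns one state to each arc of $\delta(U)$ so that the bases sum to $D_U$ modulo $\gamma$. Let $\Pi$ be the convex hull of the incidence vectors of selections.

Take a coupling modulo $\gamma$, and draw the state of each arc from its conditional law given $Z_a$. Since $\gamma$ divides $\sigma$, the result is a selection. Thus our vector of state weights lies in $\Pi$.

2) *Passing to a vertex.* Intersect $\Pi$ with the two hyperplanes that fix the total mean at $D_U$ and the total weight of double states at its present value. Couplings can be mixed, so it suffices to treat the laws given by a vertex of this section. Such a vertex lies in a face $\Phi$ of $\Pi$ of dimension at most two. It is therefore the mean of a random selection that takes at most three values, all in $\Phi$.

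Two selections in $\Phi$ differ on at most $2\gamma$ arcs. Suppose they differ on more. Their base differences sum to zero modulo $\gamma$, and any $\gamma$ integers have a nonempty subfamily with sum zero modulo $\gamma$. So these arcs split into three nonempty blocks, each with sum zero. Exchanging the states on one block gives two selections with the same midpoint as the original two, and both must lie in $\Phi$. The three blocks give linearly independent directions in $\Phi$, which is impossible.

The random selection is thus constant outside a set of at most $4\gamma$ arcs. Let $H$ be the set of arcs outside this set whose state is double. Then $|H|\ge12P-4\gamma\ge8P$.

3) *Correcting the sum.* Draw the selection, and draw the values of the arcs outside $H$ from their states. Let $T$ be the sum of these values and of the bases of the arcs in $H$. Then

$$T\equiv D_U \pmod\gamma,\qquad \mathbb E T=D_U-\sigma|H|/2,\qquad |T-\mathbb ET|\le4\gamma P.$$

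We choose a random integer $J\in[0,|H|]$ with mean $|H|/2$ such that $T+\sigma J\equiv D_U\pmod m$.

- If $m=0$, take $J=(D_U-T)/\sigma$. It has mean $|H|/2$ and deviates from it by at most $4P\le|H|/2$.
- If $m>0$, the congruence has a solution among any $m$ consecutive integers. It therefore has one in $[0,|H|/2]$ and one in $[|H|/2,|H|]$. Randomize between these so that the conditional mean is $|H|/2$.

Add $\sigma$ to the bases of a uniformly random set of $J$ arcs of $H$. Each arc of $H$ is raised with probability $1/2$, so all the laws are correct, and the sum is congruent to $D_U$ modulo $m$. ■

### 3.2 Master Polyhedra

Fix $m\in\{0,2,\dots,P\}$. Let $\Gamma=\mathbb Z/m\mathbb Z$, and let $\Delta$ be the image of $\{-P,\dots,P\}$ in $\Gamma$. Working in $\Gamma$, put

$$W_a=\varepsilon_a(X_a-\bar q_a)\in\Delta,\qquad R_U=D_U-\sum_{a\in\delta(U)}\varepsilon_a\bar q_a .$$

Then $U$ is $m$-mixable if and only if the $W_a$ can be coupled with sum $R_U$. If $m=0$, equation (6) gives

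$$|R_U|=\Big|\sum_{a\in\delta(U)}\mathbb EW_a\Big|\le P\rho(U). \tag{10}$$

We use a variant of Gomory's master polyhedra [9]. Let $\chi(w)$ be the unit vector indexed by $w\in\Delta$. For $\ell\ge0$ and $R\in\Gamma$, let $\mathcal M(\ell,R)$ be the convex hull of the vectors $(\chi(w_1),\dots,\chi(w_\ell),z)$ such that

$$w_1,\dots,w_\ell\in\Delta,\qquad z\in\mathbb Z_+^{\Delta\setminus\{0\}},\qquad \sum_{j}w_j+\sum_{w\ne0}z_w\,w=R .$$

This is a nonempty rational polyhedron, since it is a projection of the integer hull of a rational polyhedron. A linear description can be computed from $(P,m,\ell,R)$ alone [17].

Adding a copy of $w$ and a copy of $-w$ to $z$ preserves the equation. Hence, in any valid inequality written with $\ge$, the coefficients $\psi(w)$ of the variables $z_w$ satisfy

$$\psi(w)+\psi(-w)\ge0. \tag{11}$$

For a list $L$ of distinct arcs of $\delta(U)$, let $Y(U,L)$ consist of the laws of $W_a$, $a\in L$, followed by the numbers

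$$z_w=\sum_{a\in\delta(U)\setminus L}\Pr[W_a=w],\quad w\ne0.$$

With the $\bar q_a$ held fixed, $Y(U,L)$ is a linear function of $y$ that maps $CUT(U)$ into $\mathcal M(|L|,R_U)$. Every inequality of this polyhedron therefore yields a valid inequality for $CUT(U)$. The following converse uses an exchange of short zero-sum blocks, a device familiar from proximity proofs such as [6].

**Proposition 5** *If $U$ is not $m$-mixable and $\rho(U)\le12P^2$, then $Y(U,L)\notin\mathcal M(|L|,R_U)$ for some list $L$ with $|L|\le20P^2$.*

**Proof:** Call $w\in\Delta^{\delta(U)}$ a *solution* if its entries sum to $R_U$. Let $\Pi_U$ be the convex hull of the incidence vectors of solutions. By hypothesis, the vector $\eta$ of the laws of the $W_a$ is not in $\Pi_U$.

If $|\delta(U)|\le20P^2$, take $L=\delta(U)$; the face $z=0$ of the master polyhedron is then $\Pi_U$. We now assume $|\delta(U)|>20P^2$.

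1) *A violated inequality with a sparse tight solution.* Some solution has at most $12P^2$ nonzero entries. If $m>0$, one entry suffices because $\Delta=\Gamma$. If $m=0$, this follows from (10).

Move from the incidence vector of this solution toward $\eta$. At the last point in $\Pi_U$, some valid inequality

$$\sum_{a\in\delta(U)}\varphi_a(w_a)\ge\varphi_0 \tag{12}$$

is tight and is violated by $\eta$. The expected number of nonzero entries is at most $12P^2$ at both ends of the segment, and hence at this point. So some solution $w^*$ is tight for (12) and has a support $L_0$ of size at most $12P^2$. Subtracting constants, we may assume that $\varphi_a(0)=0$ for all $a$.

2) *Making the coefficients uniform.* For each $w\in\Delta\setminus\{0\}$, let $L_w$ consist of $4P$ arcs of $\delta(U)\setminus L_0$ with the smallest values $\varphi_a(w)$. Let $\psi(w)$ be the largest of these values. Put $L=L_0\cup\bigcup_wL_w$, so that $|L|\le12P^2+8P^2$.

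Since $\varphi_a(w)\ge\psi(w)$ for $a\notin L$, the vector $Y(U,L)$ violates

$$\sum_{a\in L}\varphi_a(w_a)+\sum_{w\ne0}\psi(w)z_w\ge\varphi_0 . \tag{13}$$

It remains to show that (13) is valid for $\mathcal M(|L|,R_U)$.

3) *Validity.* Take a generator $((w_a)_{a\in L},z)$ of the master polyhedron. Form a list of *terms*:

- each nonzero difference $w_a-w_a^*$, $a\in L$, with cost $\varphi_a(w_a)-\varphi_a(w_a^*)$;
- $z_w$ copies of each $w\neq0$, with cost $\psi(w)$ each.

The terms sum to zero, and their total cost is the left side of (13) minus $\varphi_0$. Partition them into minimal zero-sum blocks.

Each block has at most $4P$ terms. If $m>0$, it has at most $m$. If $m=0$, order its terms by adding a positive one when the partial sum is nonpositive, and a negative one otherwise. The terms lie in $[-2P,2P]$, so the partial sums stay in $(-2P,2P]$. The nonempty partial sums are distinct by minimality, which proves the bound.

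Apply one block to $w^*$. For a difference term on arc $a$, replace $w_a^*$ by $w_a$. For a copy of $w$, choose an arc of $L_w$ not otherwise used by the block, and change its entry from 0 to $w$. Such an arc exists because $|L_w|=4P$.

The result is a solution, and its value in (12) is at most $\varphi_0$ plus the cost of the block. By (12), the block has nonnegative cost. Summing over the blocks proves (13). ■

## 4 Computing the Cutset Closure Bound

Exponentially many cuts may have small weight. In Section 4.1 we cover them by polynomially many families on which $R_U$ is constant. Section 4.2 searches each family by minimum cut computations.

### 4.1 Covering the Cuts of Small Weight

A *simple family* consists of all subsets of $N$ that contain certain nodes, avoid certain others, and do not separate certain pairs. Our argument follows Karger's use of tree packings [12], with forests in place of spanning trees. Nägele and Zenklusen [14] use random contractions for a related purpose in congruency-constrained cut problems.

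We need two published results. Call $r:2^N\to\{0,1\}$ *proper* if $r(N)=0$, $r(U)=r(N\setminus U)$, and $r(U\cup U')\le\max\{r(U),r(U')\}$ for disjoint $U,U'$.

- For proper $r$ and any nonnegative edge costs, Goemans and Williamson [8] find in polynomial time a forest that meets $\delta(U)$ whenever $r(U)=1$. Its cost is at most twice the minimum cost of a vector $\rho\ge0$ with $\rho(U)\ge r(U)$ for all $U$.
- Carr and Vempala [2] turn such an algorithm into a decomposition. Given a feasible $\rho$, they find in polynomial time a convex combination of polynomially many such forests that is at most $2\rho$ on every edge.

**Proposition 6** *Let the nodes have labels $b_i\in\Gamma$ with sum zero, and write $b(U)=\sum_{i\in U}b_i$. Let $\rho\ge0$ be rational arc weights and let $C\ge1$ be an integer. In time $n^{O(C)}$ one can find either*

*a) a cut $U$ with $b(U)\ne0$ and $\rho(U)<1$; or*

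*b) a list of simple families, with $b(U)$ constant on each, that together contain every cut with $\rho(U)\le C$.*

**Proof:** Ignore the arc directions and compute a Gomory–Hu tree for $\rho$. For any cut $U$, the label $b(U)$ is a signed sum of the labels of the fundamental cuts of the tree edges that cross $U$. Each of these fundamental cuts has weight at most $\rho(U)$. So if a cut as in a) exists, one is found among the fundamental cuts.

Otherwise, put $r(U)=1$ exactly when $b(U)\ne0$. This function is proper, and $\rho(U)\ge r(U)$ for all $U$. Compute the combination of forests described above. Every component of every forest has label zero, since no edge of the forest leaves it. If $\rho(U)\le C$, some forest has at most $2C$ edges in $\delta(U)$.

Enumerate a forest, at most $2C$ of its edges, and for each chosen edge the endpoint that lies in $U$. Require its other endpoint to lie outside $U$, and require the remaining forest edges not to cross $U$. This defines a simple family, which we discard if it is empty.

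On a component that contains a chosen edge, $U$ is completely determined. Every other component lies entirely inside or entirely outside $U$ and contributes zero to $b(U)$. Hence $b(U)$ is constant on the family. ■

### 4.2 Separation Procedure

Given a rational vector $y$, we first check (5) and the single-node equations (6), which imply (6) for all cuts. If they hold, we perform the following steps for each $m\in\{0,2,\dots,P\}$.

1. Compute $\bar q_a$, $\rho_a$ and the labels $b_i=R_{\{i\}}$, so that $b(U)=R_U$. Apply Proposition 6 with $C=12P^2$.
2. In case a), return the inequality $\sum_{a\in\delta(U)}\sum_{q\not\equiv\bar q_a}y_a^q\ge1$, where $q$ ranges over $\{0,\dots,u_a\}$.
3. In case b), enumerate:
   - each family with its common label $R$, skipping it if $m=0$ and $|R|>12P^3$;
   - each list $L$ of at most $20P^2$ arcs, with a prescribed sign $\varepsilon_a$ for each;
   - each inequality in the description of $\mathcal M(|L|,R)$, written with $\ge$.

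   Minimize the left side of the inequality at $Y(U,L)$ over the sets $U$ of the family that the arcs of $L$ cross as prescribed. If the minimum is below the right side, return the corresponding inequality in $y$.

If nothing is returned for any $m$, we declare that $y\in\widetilde C$.

**Proposition 7** *The procedure solves the separation problem for $\widetilde C$ in time $f(P)\,n^{O(P^2)}$, for a computable function $f$, where $n$ includes the encoding length of $y$. Consequently, $v(\widetilde{FP+})$ and $v(\widetilde{EP+})$ can be computed in time $f(P)\,n^{O(P^2)}$, for any network and any number of commodities.*

**Proof:** The inequality of Step 2 is valid for $CUT(U)$, because $R_U\neq0$ forces some $W_a$ to be nonzero. It is violated because its left side is $\rho(U)$. The inequalities of Step 3 are valid by Section 3.2. The sets $\emptyset$ and $N$ are never returned, since for them $L$ is empty, $R=0$ and $Y=0\in\mathcal M(0,0)$.

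Conversely, suppose that $y\notin conv(CUT(U))$, and take $m$ from Proposition 4. Unless Step 2 applies, $U$ belongs to a listed family, and by (10) this family is not skipped. Proposition 5 then provides a list $L$ and an inequality for which Step 3 finds a violation.

Next consider the minimization in Step 3. The arcs of $L$ contribute a constant. Put $\psi(0)=0$ and

$$c_a^\pm=\mathbb E\,\psi\big(\pm(X_a-\bar q_a)\big)\ \text{ for }a\notin L,\qquad c_a^\pm=0\ \text{ for }a\in L.$$

The rest of the objective is

$$\sum_{a\in F_U}c_a^++\sum_{a\in B_U}c_a^-=\sum_{a\in F_U}(c_a^++c_a^-)+\sum_{i\in U}\Big(\sum_{a\in B_i}c_a^--\sum_{a\in F_i}c_a^-\Big).$$

By (11), this is a directed cut function with nonnegative capacities plus a linear function of $U$. The prescribed crossings only fix more nodes, so we are minimizing over a simple family. One minimum $s$–$t$ cut computation suffices.

There are $n^{O(P^2)}$ families and signed lists. The number of master polyhedra, and the time to describe them, depend only on $P$. This proves the bound on the running time.

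Finally, $\widetilde C$ is an intersection of 0-1 polytopes, so it is described by inequalities of polynomial encoding length. The remaining constraints of both models are explicit. The equivalence of separation and optimization [11] gives the last statement. ■

## 5 Dependence on the Capacities

We now show that the restriction to bounded $P$ cannot be removed, even for the weaker model $\widehat{EP+}$.

**Proposition 8** *Computing $v(\widetilde{FP+})$ or $v(\widehat{EP+})$ is strongly NP-hard under Turing reductions, even for one commodity on an acyclic network. Unless ETH fails, neither value can be computed in time $f(P)\,n^{o(P)}$ for any computable $f$.*

**Proof:** Deciding whether a graph $(V,E)$ with $\nu$ vertices has a clique of size $\kappa$, where $2\le\kappa\le\nu$, is NP-hard. Under ETH it cannot be done in time $f(\kappa)\nu^{o(\kappa)}$ [3]. We construct a network of polynomial size, with all capacities equal to $p=\kappa+2$, and a point $y$. We will have $y\notin\widehat C$ if the clique exists, and $y\in\widetilde C$ otherwise.

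1) *Construction.* The nodes are a hub $o$, the vertices of $V$, and a sink $\tau$, in this order. All arcs go forward. Add parallel edges from $V$ to $\tau$ until every vertex of $V$ has degree $\nu$. Let $c(S)$ be the number of edges leaving $S\subseteq V$, and put

$$c_0=\nu\kappa-\kappa(\kappa-1)+1,\qquad \lambda=1/\nu,\qquad \beta=\lambda/(pc_0).$$

A set $S$ of size $\kappa$ is a clique if and only if $c(S)<c_0$.

A *bundle* of step $\sigma$ and mass $\mu$ consists of $\Lambda=100\nu^2$ parallel arcs, each with $y_a^\sigma=\mu/\Lambda$ and $y_a^0=1-\mu/\Lambda$. We create:

- a bundle $(o,\tau)$ of step 1 and mass $(\kappa-1)\lambda$;
- for each $i\in V$, bundles $(o,i)$ and $(i,\tau)$ of step 1, with masses $\lambda$ and 1 respectively;
- for each edge, two bundles of mass $\beta$, with steps 1 and $p-1$;
- for each node $i\ne\tau$, an *absorbing* bundle $(i,\tau)$ of step $p$.

Every node other than $\tau$ supplies $1+20p\nu$ units, and $\tau$ demands their total. The absorbing masses are chosen so that (6) holds at every node.

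By symmetry, we consider only cuts $U$ with $\tau\notin U$. Put $S=U\cap V$, $s=|S|$ and $R=D_U\bmod p=|U|\bmod p$. Let $\alpha^\pm$ be the total mass of the bundles in $\delta(U)$ with $\varepsilon\sigma\equiv\pm1\pmod p$. Then

$$(\alpha^+,\alpha^-)=\begin{cases}\big(s+\beta c(S),\ \ \lambda s+\beta c(S)\big),&o\notin U,\\[2pt] \big(s+1+\lambda(\kappa-1-s)+\beta c(S),\ \ \beta c(S)\big),&o\in U.\end{cases}$$

In both cases $\alpha^\pm\le2\nu+2$. Applied to single nodes, this shows that the absorbing masses lie in $[0,\Lambda]$.

2) *A sufficient condition for mixability.* We claim that $U$ is 0-mixable if

$$R=0\quad\text{or}\quad\frac{\alpha^+}{R}+\frac{\alpha^-}{p-R}\ge1. \tag{14}$$

Under (14), $(\alpha^+,\alpha^-)$ dominates a convex combination of $(R,0)$ and $(0,p-R)$. Choose one of these two points at random, with the weights of the combination. Add the excess, with each coordinate rounded at random to an adjacent multiple of $p$ so as to preserve its mean. This gives random nonnegative integers $J^\pm\le4\nu+6$ with means $\alpha^\pm$ and $J^+-J^-\equiv R\pmod p$.

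For each sign, choose a bundle of that sign with probability proportional to its mass. Send its step on a uniformly random set of $J^\pm$ of its arcs, and send nothing on the other non-absorbing arcs. All these arcs now have the correct laws. Their net flow $T$ across the cut satisfies $T\equiv D_U\pmod p$ and $|T|\le20p\nu$.

Hence $J^0=(D_U-T)/p$ is an integer in $[0,\Lambda]$. By (6), its mean is the total absorbing mass in the cut. Distributing $J^0$ over the absorbing bundles in the same way completes the coupling.

3) *The two cases.* Unless $o\in U$ and $s=\kappa$, we have $\alpha^+\ge R$, so (14) holds. Indeed, $\alpha^+\ge s\ge R$ if $o\notin U$ or $s>\kappa$, while $\alpha^+\ge s+1=R$ if $o\in U$ and $s<\kappa$.

If $o\in U$ and $s=\kappa$, then $R=p-1$. Both (14) and (9) become $\alpha^++(p-1)\alpha^-\ge p-1$. Here

$$\alpha^++(p-1)\alpha^-=p-1+\lambda\big(c(S)/c_0-1\big),$$

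so they hold exactly when $S$ is not a clique. Thus membership of $y$ in either $\widehat C$ or $\widetilde C$ decides the clique problem.

4) *From membership to optimization.* With one commodity and $M_a^k=p$, the two models minimize (1) over $\widetilde C$ and $\widehat C$, respectively. Consider any linear objective in $y$. By (5), we may assume that each $y_a^0$ has coefficient zero.

Number the nodes in their order. For each arc $a=(i,j)$, add $\theta(j-i)q$ to the coefficient of $y_a^q$. By (6), this changes the objective by a constant. For a large $\theta$ of polynomial encoding length, the coefficients become non-decreasing in $q$. They are then valid PMFI costs, with one segment per point.

An algorithm for either bound therefore computes the minimum of any linear function over the corresponding polytope. Polynomially many calls to it decide membership [11]. Since $P=\kappa+2$, both statements follow. ■

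## 6 Conclusions

We have strengthened the hierarchy of discretized relaxations of [7] and determined the worst-case ratios of its comparisons. The main findings are:

- Point-based disaggregation, which gives no gain on its own, can improve the strongest bound of [7] by a factor of exactly $P$ when combined with cutset inequalities, for every $P\ge3$.
- For fixed $P$, all facets of all total-flow cutset polytopes can be enforced in polynomial time. Under ETH, the exponent cannot be sublinear in $P$.

The tractable model $\widetilde{FP+}$ is not claimed to dominate the NP-hard bound $\overline{EP+}$ on every instance; that property belongs to $\overline{FP+}$. The separation procedure is a complexity result, and we have not tested it computationally.

Two questions remain open. The first is where the best exponent lies between linear and quadratic in $P$. The second is whether a similar procedure exists when the cutset equations of individual commodities are convexified together with that of the total flow.
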